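\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\O{\mathcal{O}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Regret Bounds When Only the Average Utility\\ Is Submodular or Concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online maximization over $T$ rounds in which the utility functions are drawn i.i.d.\ or arrive in random order, and only their average is submodular or concave. Previous analyses of these models rely on the submodularity, smoothness or Lipschitz continuity of each function. We assume only a moment bound on the function values, and we determine the regret of efficient algorithms in three cases. $(1)$ For arbitrary bounded functions with a monotone submodular average, the optimal $(1-\frac1e)$-regret over a matroid of rank $k$ on $n$ elements is $\Theta(\sqrt{kT\ln(n/k)})$. For a monotone DR-submodular average over a convex subset of $[0,1]^n$, it is $\tilde\Theta(\sqrt{nT})$. Both rates are attained efficiently. $(2)$ If only the $q$-th moments are bounded and $n\ge k^2$, the matroid rate becomes $\tilde\Theta(\sqrt{kT}+kT^{1/q})$. $(3)$ For a Lipschitz concave average and values of bounded variance, the optimal regret is $\tilde\Theta(\min\{n^{1/4}T^{3/4},n\sqrt T\})$. With unlimited value queries, the rates in $(2)$ and $(3)$ drop to $\tilde\O(\sqrt{kT})$ and $\tilde\O(\sqrt{nT})$. Under a variance bound, therefore, efficiency costs a factor of $k$, respectively up to $n$, in sample complexity. These separations use no complexity-theoretic assumption.
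\end{abstract}

\section{Introduction}
In online optimization, a learner commits to an action $x_t$ in each round $t\in[T]$, earns $f_t(x_t)$, and only then gets access to the utility function $f_t$. If every $f_t$ is concave and Lipschitz, the learner can come within $\O(\sqrt T)$ of the best fixed action \cite{zinkevich}. If every $f_t$ is monotone submodular or DR-submodular, an efficient learner can come within $\O(\sqrt T)$ of a $1-\frac1e$ fraction of it \cite{sg,chk}.

When the functions are drawn i.i.d.\ or shuffled at random, one expects that only their average needs to have this structure. Garber, Korcia and Levy \cite{gkl} developed this idea for convex losses. Sadeghi, Raut and Fazel \cite{srf} brought it to submodular maximization, with guarantees for utilities that are DR-submodular only on average. Both papers still ask a good deal of each function. In \cite{srf}, the random order result needs every $f_t$ to be submodular with bounded second derivatives, and the i.i.d.\ result needs every $f_t$ to be smooth with a gradient close to that of the mean. In many problems, however, the structure is created by the averaging, and a single realization is not even continuous.

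This paper asks what is really required of the individual functions. For a submodular average, boundedness alone lets an efficient algorithm reach the statistically optimal regret. A bound on the variance is just as good statistically, but it is provably worse for efficient algorithms, for submodular and for concave averages. We determine the size of this loss up to logarithmic factors.

\subsection{Preliminaries}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The order $\preceq$ is entrywise for vectors and semidefinite for matrices. The indicator vector of a set $Y$ is $\1_Y$. A tilde on $\O$ or $\Theta$ hides powers of $\ln(nT)$.

\noindent\textbf{Submodular and DR-submodular functions.} A set function $f$ is submodular if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. A continuous function on $[0,1]^n$ is DR-submodular if $f(x+he_i)-f(x)$ is non-increasing in $x$ for all $i$ and $h\ge0$. Such a function satisfies $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ and is concave along non-negative directions \cite{bian}.

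\noindent\textbf{The online models.} The functions are defined on a domain $\Omega$, the actions lie in a known set $\X\subseteq\Omega$, and the horizon $T\ge2$ is known. In the \emph{i.i.d.\ model}, the $f_t$ are independent draws from an unknown distribution $\D$. In the \emph{random order model}, an adversary fixes $T$ functions, which are then permuted uniformly, and $\D$ denotes the uniform distribution on them. All functions are jointly measurable. In both models we set $f=\E_\D[f_t]$ and define the $\alpha$-regret
\[
R_T=\alpha T\max_{x\in\X}f(x)-\E\sum_{t=1}^Tf_t(x_t).
\]
After round $t$, the learner may evaluate any of $f_1,\dots,f_t$ at any points of $\Omega$. It is \emph{efficient} if it uses $\mathrm{poly}(n,T)$ value queries and computation steps. As is customary, we treat real arithmetic and convex projections onto known constraint sets as exact. Our lower bounds restrict only the number of queries. We consider three settings:\\
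$\bullet$ \textbf{(M)} $\Omega=2^{[n]}$, $\X$ is a matroid of rank $k\ge1$, $f$ is non-negative, monotone and submodular, and $\alpha=1-\frac1e$.\\
$\bullet$ \textbf{(D)} $\Omega=[0,1]^n$, $\X=\K$ is convex and compact, $f$ is non-negative, monotone and DR-submodular, and $\alpha=1-\frac1e$.\\
$\bullet$ \textbf{(C)} $\Omega=\R^n$, $\X=\K$ is a convex compact subset of the unit ball, $f$ is concave and $1$-Lipschitz, and $\alpha=1$.

\noindent\textbf{Assumption 1.} In (M) and (D), $(\E_\D|f_t(x)|^q)^{1/q}\le1$ for every $x\in\Omega$, where $q\in[2,\infty]$ is known and $q=\infty$ means $|f_t|\le1$. In (C), $\Var_\D f_t(x)\le1$ for every $x\in\Omega$.

This assumption is in force throughout, and it is the only one we make on the individual functions. Two examples show why one wants to assume so little.\\
$\bullet$ \textbf{Influence with random thresholds.} In the general threshold model with monotone submodular local influences, the expected spread of a seed set is submodular \cite{mr}. For a fixed draw of the thresholds, the spread need not be submodular.\\
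$\bullet$ \textbf{Pricing and bidding.} The payoff from one buyer or one auction jumps when the price or bid crosses a random threshold, even when the expected payoff is smooth and concave.

\subsection{Related work}
\textbf{Structure on average.} Following \cite{gkl}, Sherman, Koren and Mansour \cite{skm} obtained optimal random order rates for smooth, Lipschitz losses with a strongly convex average. We use their device for simulating i.i.d.\ samples. The bounds of \cite{srf} are $\O(\ln^2T)$ in random order, for a strongly DR-submodular average, and $\tilde\O(\sqrt T)$ in the i.i.d.\ model. All of these depend on derivatives of the individual functions.

\noindent\textbf{Online submodular maximization.} Harvey, Liaw and Soma \cite{hls} obtained regret $\O(\sqrt{kT\ln(n/k)})$ over matroids when every $f_t$ is monotone submodular. If only the mean is submodular and the values are bounded, the online greedy argument of Streeter and Golovin \cite{sg} still gives $\O(k\sqrt{T\ln n})$ for a cardinality constraint. Non-oblivious gradient ascent \cite{boost}, which builds on \cite{fw}, gives $\O(\sqrt{knT})$ for matroids. Submodularity in expectation is also the usual assumption for stochastic submodular bandits \cite{nie}. The noisy oracle model of \cite{hs,bhawalkar} relies on independence of the noise across sets, whereas we allow arbitrary correlations.

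\noindent\textbf{Approximately submodular and approximately convex functions.} One can average the samples and treat the result as a uniformly perturbed objective. Greedy tolerates perturbations of order $\eps/k$ \cite{horel}. In the convex case, the threshold for polynomially many queries is $\max\{\eps^2/\sqrt n,\eps/n\}$ up to logarithms \cite{blnr,rl}; see \cite{jlgj} for a non-convex analogue. Through uniform convergence, these results give accuracy $\eps$ from $\tilde\O(k^3/\eps^2)$ and $\tilde\O(\min\{n^2/\eps^4,n^3/\eps^2\})$ samples. Our query lower bounds use hidden sets and hidden directions in the spirit of \cite{horel,rl}, together with the rare events familiar from heavy-tailed mean estimation \cite{lm}.

\noindent\textbf{Convex optimization from noisy values.} With one query per round, smoothing gives regret of order $T^{3/4}$ \cite{fkm}. The Gaussian Newton method of Lattimore and Gy\"orgy \cite{lg} gives $\tilde\O(n^{3/2}\sqrt T+n^3)$ for unconstrained problems with sub-Gaussian noise; see \cite{fokkema} for constraints and \cite{cubic} for a recent improvement of the corresponding cubic sample complexity. Algorithm \ref{alg2} and its potential function are adapted from \cite{lg}. What is new is a dimension-free variance bound for its estimates, an analysis that needs only second moments, and a matching lower bound.

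\begin{table}[t]\centering\small
\begin{tabular}{c|c|c|c|c}
Paper & Setting & Each $f_t$ & Efficient algorithms & Unlimited queries\\\hline
\cite{hls} & (M)$^{(a)}$ & monotone submodular & $\O(\sqrt{kT\ln(n/k)})$ & \\\hline
\cite{sg} & (M), cardinality & bounded & $\O(k\sqrt{T\ln n})$ & \\\hline
Theorems \ref{sub}, \ref{stat} & (M) & bounded & $\Theta(\sqrt{kT\ln(n/k)})$ & same\\\hline
Theorems \ref{sub}, \ref{stat} & (D) & bounded & $\tilde\Theta(\sqrt{nT})$ & same\\\hline
Theorems \ref{sub}, \ref{stat}, \ref{gap} & (M), $n\ge k^2$ & $q$-th moment & $\tilde\Theta(\sqrt{kT}+kT^{1/q})$ & $\tilde\Theta(\sqrt{kT})$\\\hline
\cite{lg} & (C)$^{(b)}$ & sub-Gaussian noise & $\tilde\O(n^{3/2}\sqrt T+n^3)$ & \\\hline
Theorems \ref{conc}, \ref{gap} & (C) & bounded variance & $\tilde\Theta(\min\{n^{1/4}T^{3/4},n\sqrt T\})$ & $\tilde\O(\sqrt{nT})$\\\hline
\end{tabular}
\caption{Regret in the i.i.d.\ model, with every rate capped at $T$. The theorems give the parameter ranges of the lower bounds. In (a) the ratio is $1-\frac1e-\eps$, and in (b) the problem is unconstrained.}
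\label{table}
\end{table}

\subsection{Contributions}
Our results, summarized in Table \ref{table}, are the following.\\
$\bullet$ Section \ref{s2} gives one efficient algorithm for (M) and (D). For bounded functions over a matroid, it finds a set of expected value $(1-\frac1e)\max f-\eps$ from $\O(k\ln(en/k)/\eps^2)$ samples, which saves a factor of $k$ over the earlier techniques. The key observation is that Bessel's inequality controls the smoothed gradient of an arbitrary function in exactly the local norm used by entropic mirror ascent.\\
$\bullet$ Section \ref{s3} applies the same principle to the gradient and Hessian of a Gaussian smoothing. It solves (C) with $\tilde\O(\min\{n/\eps^4,n^2/\eps^2\})$ samples.\\
$\bullet$ Section \ref{s4} transfers these guarantees to the random order model.\\
$\bullet$ Section \ref{s5} proves matching lower bounds. Under a variance bound, $\tilde\O(k/\eps^2)$ and $\tilde\O(n/\eps^2)$ samples suffice statistically. An algorithm with polynomially many queries needs $\tilde\Omega(k^2/\eps^2)$ and $\tilde\Omega(\min\{n/\eps^4,n^2/\eps^2\})$ samples, however it reuses them.

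The theorems are proved in the Appendix.

\section{Online submodular maximization in the i.i.d.\ model}\label{s2}
Let $V$ be a ground set of size $N$. For $w\in\R_+^V$, let $R(w)\subseteq V$ contain each $i$ independently with probability $1-e^{-w_i}$. The \emph{Poisson extension} of a set function $\varphi$ is $\Phi(w)=\E\varphi(R(w))$. Its partial derivatives are
\[
\partial_i\Phi(w)=\E\big[\varphi(R(w)\cup\{i\})-\varphi(R(w))\big].
\]
Entropic mirror ascent pays for the weighted norm $\sum_iw_i(\partial_i\Phi)^2$. For a monotone submodular function with values in $[0,1]$, this is at most $\langle w,\nabla\Phi\rangle\le1$, because the derivatives lie in $[0,1]$. The same bound in fact holds without any structure.

\begin{lemma}\label{bessel}
For every $\varphi:2^V\to\R$ and $w\in\R_+^V$, we have $\sum_iw_i(\partial_i\Phi(w))^2\le\E\,\varphi(R(w))^2$.
\end{lemma}
\begin{proof}
Write $R=R(w)$ and $p_i=1-e^{-w_i}$. For the indices with $w_i>0$, the variables $\chi_i=(\1[i\in R]-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal. Let $\delta_i=\E[\varphi(R\cup\{i\})-\varphi(R\setminus\{i\})]$. Then $\E[\varphi(R)\chi_i]=\sqrt{p_i(1-p_i)}\,\delta_i$ and $\partial_i\Phi=(1-p_i)\delta_i$. Hence
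\[
(\E[\varphi(R)\chi_i])^2=(e^{w_i}-1)(\partial_i\Phi)^2\ge w_i(\partial_i\Phi)^2.
\]
Sum over $i$ and apply Bessel's inequality.
\end{proof}

We ascend along the non-oblivious direction of \cite{fw,boost},
\[
g(w)=\int_0^1e^{z-1}\nabla\Phi(zw)\,dz.
\]
Its basic property is known, and we recall the proof. We will apply it only to the mean function.

\begin{lemma}\label{field}
If $\varphi$ is non-negative, monotone and submodular, then $(1-\frac1e)\varphi(Y)-\Phi(w)\le\langle g(w),\1_Y-w\rangle$ for all $Y\subseteq V$.
\end{lemma}
\begin{proof}
Submodularity and monotonicity give $\langle\nabla\Phi(zw),\1_Y\rangle\ge\varphi(Y)-\Phi(zw)$. With $I=\int_0^1e^{z-1}\Phi(zw)dz$, it follows that $\langle g,\1_Y\rangle\ge(1-\frac1e)\varphi(Y)-I$. Integration by parts gives $\langle g,w\rangle=\Phi(w)-\varphi(\emptyset)/e-I$. Subtract.
\end{proof}

Algorithm \ref{alg1} works with set functions $\varphi_t$ on $V$, a convex set $P\subseteq\R_+^V$ on which $\|w\|_1\le k$, and a rule $\mathrm{play}(w)$ that turns $w\in P$ into an action. We put $\Lambda=\ln(eN/k)$.

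\textbf{Matroids.} We may assume that there are no loops. Take $V=[n]$ and $\varphi_t=f_t$, and let $P$ be the matroid polytope, so that $\Lambda=\ln(en/k)$. The rule $\mathrm{play}(w)$ is randomized pipage or swap rounding \cite{ccpv,cvz}. Without looking at the objective, it returns a random independent set $S$. For every submodular $f$, the value $\E f(S)$ is at least the expected value of a set that contains each $i$ independently with probability $w_i$.

\textbf{Convex sets.} Since $f_t$ need not have a gradient, we randomize over the level of each coordinate. Let $\bar x_i=\max_{x\in\K}x_i$, $m=nT^2$ and $V=[n]\times[m]$. The element $(i,j)$ stands for the level $\bar x_ij/m$ of coordinate $i$. For $S\subseteq V$, let $\zeta(S)_i$ be the highest level of coordinate $i$ in $S$, or $0$ if there is none. Set
\[
\varphi_t(S)=f_t(\zeta(S)),\qquad
P=\Big\{w\succeq0:\ \exists x\in\K\ \ \forall i,\ \ \sum_jw_{ij}\le1,\ \ \sum_jw_{ij}\frac{\bar x_ij}{m}\le x_i\Big\}.
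\]
Here $k=n$ and $\Lambda=\ln(enT^2)$. We could play any point $x$ that witnesses $w\in P$, but Section \ref{s4} needs a finite set of actions. Let $c\in\K$ be the average of $n$ points attaining $\bar x_1,\dots,\bar x_n$. For $x\in\K$, obtain $x^\downarrow$ from $(1-\frac1T)x+\frac1Tc$ by rounding each coordinate $i$ down to a multiple of $\bar x_i/m$. Let $x^\sharp$ be the point of least norm in $\{x'\in\K:x'\succeq x^\downarrow\}$. We set $\mathrm{play}(w)=x^\sharp$, where $x$ is a witness for $w$.

In both settings, at most $e^{k\Lambda}$ different actions can be played. Let $D(a,b)=\sum_i(a_i\ln\frac{a_i}{b_i}-a_i+b_i)$ and $\Pi(b)=\argmin_{w\in P}D(w,b)$.

\begin{algorithm}[t]
\caption{Mirror ascent for a submodular average}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} $\eta=\min\big\{\sqrt{k\Lambda/(8T)},\ \frac12(\Lambda/T)^{1/q}\big\}$. Set $w_1=\Pi(\frac kN\1_V)$.
\FOR{$t=1$ {\bfseries to} $T$}
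\STATE Play $x_t=\mathrm{play}(w_t)$ and receive access to $\varphi_t$.
\STATE For $j=1,\dots,k$ independently, draw $z_j$ uniformly from $[0,1]$ and then $R_j\sim R(z_jw_t)$.
\STATE $\hat g_{t,i}=\frac1k\sum_{j=1}^ke^{z_j-1}\big(\varphi_t(R_j\cup\{i\})-\varphi_t(R_j)\big)$ for all $i\in V$.
\STATE $w'_{t,i}=w_{t,i}\exp(\min\{\eta\hat g_{t,i},1\})$ for all $i\in V$, and $w_{t+1}=\Pi(w'_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sub}
In settings (M) and (D) of the i.i.d.\ model, Algorithm \ref{alg1} makes $k(N+1)$ queries per round and satisfies
\[
R_T\le9\sqrt{k\Lambda T}+4k\Lambda^{1-1/q}T^{1/q}+4.
\]
In particular, for bounded functions, $R_T=\O(\sqrt{kT\ln(en/k)})$ in (M) and $R_T=\O(\sqrt{nT\ln(nT)})$ in (D).
\end{theorem}

The estimation error in the direction of an optimal set $Y$ can still be of order $k$ in a single round, because Lemma \ref{bessel} says little about coordinates of small weight. This error is harmless as long as it has mean zero. Heavy tails force us to clip the update, which biases it on $Y$ and produces the second term of the bound. Section \ref{s5} shows that no efficient algorithm avoids this term.

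\section{Online concave maximization in the i.i.d.\ model}\label{s3}
In setting (C) we work with the losses $\ell_t=-f_t$, whose mean $\ell=-f$ is convex. Given $\mu\in\R^n$ and $\Sigma\succ0$, let $A=\Sigma^{1/2}$ and draw independent standard Gaussian vectors $Z_1,\dots,Z_M$. With $d_j=\ell_t(\mu+AZ_j)-\ell_t(\mu)$, define
\begin{equation}\label{est}
a=\frac1M\sum_{j=1}^Md_jZ_j,\qquad B=\frac1M\sum_{j=1}^Md_j(Z_jZ_j^\top-I).
\end{equation}
By Gaussian integration by parts, these are unbiased estimates of the gradient and Hessian at $0$ of $\psi(x)=\E\,\ell(\mu+A(x+Z))$. Although they have about $n^2$ entries, their total second moment is a constant.

\begin{lemma}\label{hermite}
If $\tr\Sigma\le1$ and $M\ge Cn^3$ for a suitable absolute constant $C$, then $\E[\|a\|^2+\|B\|_F^2]\le5$.
\end{lemma}
\begin{proof}
Let $a'$ and $B'$ be the means of $a$ and $B$ given $\ell_t$. For a standard Gaussian vector $Z$ with coordinates $Z^{(i)}$, the variables $Z^{(i)}$, $Z^{(i)}Z^{(j)}$ ($i<j$) and $((Z^{(i)})^2-1)/\sqrt2$ are orthonormal and have mean zero. Bessel's inequality gives
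\[
\|a'\|^2+\tfrac12\|B'\|_F^2\le\E_Z\big(\ell_t(\mu+AZ)-\ell(\mu)\big)^2 .
\]
The right side has expectation at most $1+\tr\Sigma\le2$, so $\E[\|a'\|^2+\|B'\|_F^2]\le4$. Since $\E_\D d_j^2\le4+\|Z_j\|^2$, sampling adds at most $\frac1M\E[(4+\|Z\|^2)(\|Z\|^2+\|ZZ^\top-I\|_F^2)]=\O(n^3/M)$.
\end{proof}

Gradient descent with a fixed $\Sigma$ pays for the smoothing bias in every round, which leads to regret $n^{1/4}T^{3/4}$. Algorithm \ref{alg2} instead shrinks $\Sigma$ in the directions where it detects curvature. One run succeeds with constant probability. The online algorithm repeats it and selects among the outputs at the times $t=1,2,4,\dots$.

\begin{algorithm}[t]
\caption{Gaussian Newton method for a concave average (one run)}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} losses $\ell_1,\dots,\ell_m$ and a small absolute constant $\kappa>0$.
\STATE Set $L=\ln(em)$, $\rho=1000\,nL^{3/2}$, $\tau=1/(\rho\sqrt L)$, $\eta=\kappa\rho/\sqrt m$ and $\gamma=\eta\tau/5$.
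\STATE Choose $\mu_1\in\K$ and set $\Sigma_1=16\rho^{-2}I$.
\FOR{$t=1$ {\bfseries to} $m$}
\STATE Let $A_t=\Sigma_t^{1/2}$ and compute $a_t,B_t$ from $\ell_t,\mu_t,\Sigma_t$ by \eqref{est}.
\STATE If $\gamma\|B_t\|_F>\frac12$, stop and return $\mu_t$.
\STATE $\Sigma_{t+1}=A_t(I+\gamma B_t)^{-1}A_t$.
\STATE $\mu_{t+1}=\argmin_{x\in\K}\big\|\Sigma_{t+1}^{-1/2}(x-\mu_t+\eta A_ta_t)\big\|$.
\ENDFOR
\STATE \textbf{Output:} $\frac1m\sum_{t=1}^m\mu_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{conc}
In setting (C) of the i.i.d.\ model, the output $x$ of Algorithm \ref{alg2} satisfies $\max_\K f-f(x)=\O(n\ln^{3/2}(em)/\sqrt m)$ with probability at least $\frac12$. Moreover, there is an efficient online algorithm with
\[
R_T=\O\big(\min\{T,\ n^{1/4}T^{3/4},\ n\sqrt T\ln^2T\}\big).
\]
\end{theorem}

\section{Online maximization in the random order model}\label{s4}
The analysis of \cite{srf} shows that the average of a long enough block inherits the structure of the overall average. Under Assumption 1, no proper block needs to be submodular or concave. We therefore simulate i.i.d.\ samples, as in \cite{skm}. After round $t$, with probability $\frac{t-1}{T}$ we give the i.i.d.\ algorithm a uniformly chosen earlier function, and otherwise we give it $f_t$. This controls $f(x_t)$. The actual payoff $f_t(x_t)$ can be smaller in expectation, because $x_t$ depends on which functions have been used up. The next theorem bounds this loss without any stability or continuity assumption.

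\begin{theorem}\label{ro}
Suppose that an algorithm plays in a fixed set of at most $e^d$ actions and has regret at most $R$ on i.i.d.\ draws from $\D$. In random order, the simulation above has regret at most $R+3\sqrt{dT}$ if $|f_t|\le1$, and at most $R+\sqrt{dT}(1+\ln T)$ if $\Var_\D f_t(x)\le1$ for all $x$.
\end{theorem}

For Algorithm \ref{alg1} we have $d=k\Lambda$. In setting (C), we round the actions to a $\frac1T$-net of $\K$, which costs at most $1$ and gives $d=n\ln(3T)$. Also, a fixed action always has regret $\O(T)$. Thus the bounds of Theorem \ref{sub} for bounded functions hold in random order up to a constant factor. The remaining regret bounds of Theorems \ref{sub} and \ref{conc} hold up to logarithmic factors.

\section{Lower bounds for online submodular and concave maximization}\label{s5}
For bounded functions, Algorithm \ref{alg1} is optimal among all algorithms.

\begin{theorem}\label{stat}
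Consider the i.i.d.\ model with $q=\infty$ and unlimited queries. For a cardinality constraint with $n\ge55k$, every algorithm has $R_T=\Omega(\min\{T,\sqrt{kT\ln(n/k)}\})$ on some instance. For $n\ge55$, every algorithm has $R_T=\Omega(\min\{T,\sqrt{nT}\})$ on some instance of (D).
\end{theorem}

With unlimited queries, heavy tails cost nothing. This is a standard use of the median of means \cite{lm}.

\begin{prop}\label{mom}
Let $d=k\Lambda$ in (M) and (D), and $d=n\ln(3T)$ in (C). For every $q\ge2$, an algorithm with unlimited queries attains regret $\O(\sqrt{dT})$ in the i.i.d.\ model and $\O(\sqrt{dT}\ln T)$ in random order, even with $\alpha=1$.
\end{prop}

To separate efficient algorithms from this benchmark, we start from an objective $u_\theta$ with a hidden optimum $\theta$. A small perturbation $\tilde u_\theta$ erases the weak signal that leads a search towards $\theta$. Almost every sample equals $\tilde u_\theta$, and one sample in $T$ restores the signal, amplified $T$ times. Exhaustive search finds a good action from a single sample. An efficient algorithm has to wait for the rare one.

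\begin{lemma}\label{rare}
Let $\theta$ be a random index, and let $u_\theta,\tilde u_\theta,u_\circ:\Omega\to\R$ satisfy the following for some $\eps,\Delta>0$:\\
(a) $|u_\theta-\tilde u_\theta|\le\Delta\le\eps/50$ on $\Omega$;\\
(b) $\P_\theta(\tilde u_\theta(x)\ne u_\circ(x))\le\frac1{50(Q+T)}$ for each fixed $x\in\Omega$;\\
(c) $\max_\X u_\theta=\eps$, $\max_\X\tilde u_\theta\le\eps$ and $\max_\X u_\circ\le\eps/50$.\\
Let $f_t=\tilde u_\theta+T\xi_t(u_\theta-\tilde u_\theta)$, where $\xi_t\in\{0,1\}$ are either i.i.d.\ with mean $1/T$ or a random permutation of $(1,0,\dots,0)$. Then $f=u_\theta$, and for $\alpha\ge1-\frac1e$, every algorithm that makes at most $Q$ queries in total has $R_T\ge\eps T/15$ for some $\theta$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm and run it with every function equal to $u_\circ$. It queries or plays at most $Q+T$ points, which do not depend on $\theta$. By (b), with probability at least $\frac{49}{50}$ we have $\tilde u_\theta=u_\circ$ on all of them. In that case, the true run chooses the same actions up to and including the first round with $\xi_t=1$, and these actions have $\tilde u_\theta(x_t)\le\eps/50$. The expected number of later rounds is at most $\sum_t\frac{t-1}T\le\frac T2$. Since $f_t\le\tilde u_\theta+T\xi_t\Delta$ and $\E\sum_t\xi_t=1$, averaging over $\theta$ gives
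\[
\E\sum_tf_t(x_t)\le\eps T\Big(\frac1{50}+\frac1{50}+\frac12\Big)+T\Delta\le0.56\,\eps T .
\]
Finally, $1-\frac1e-0.56>\frac1{15}$.
\end{proof}

\begin{theorem}\label{gap}
There is an absolute constant $C$ such that the following holds in both the i.i.d.\ and the random order model. Consider any algorithm that makes at most $Q$ queries, and let $\lambda=\ln(Q+T)$.\\
(i) For a cardinality constraint with $k\ge C\lambda$ and $n\ge k^2$, and for any $q\in[2,\infty]$, some instance of (M) forces
\[
R_T=\Omega\big(\min\{T,\ kT^{1/q}/\lambda\}\big).
\]
(ii) If $\K$ is the unit ball and $n\ge C\lambda$, some instance of (C) forces
\[
R_T=\Omega\big(\min\{T,\ (n/\lambda)^{1/4}T^{3/4},\ (n/\lambda)\sqrt T\}\big).
\]
\end{theorem}

An efficient algorithm has $\lambda=\O(\ln(nT))$, so Theorems \ref{stat} and \ref{gap} match Theorems \ref{sub} and \ref{conc} up to logarithmic factors. The statements about sample complexity in the Introduction follow as well. In one direction, a uniformly chosen $x_t$ has expected value $\alpha\max f-R_T/T$. In the other, an offline algorithm with at most $T/2$ samples sees the rare function with probability at most $\frac12$. The proof of Lemma \ref{rare} then bounds the expected value of its output by $0.56\,\eps$.

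\section{Conclusion and future work}
We determined the regret of efficient online maximization when only the average utility is structured. For a submodular average, bounded values are enough to reach the statistical optimum. Under a variance bound, there is an unconditional gap between efficient and unrestricted algorithms, for submodular and for concave averages.

Several questions remain open. We do not know whether the gap for concave averages persists when the noise is bounded, since our hard instances have heavy tails. For submodular averages with heavy tails, our bounds match when $n\ge k^2$, and we have not settled smaller ground sets or setting (D). Theorem \ref{stat} is proved only for the i.i.d.\ model. Finally, our regret bounds hold in expectation, and our algorithms query points outside the feasible set. It would be interesting to find the optimal rates with high probability, or with feasible queries only.

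\appendix
\section*{Appendix}
\section*{Missing proofs}

\subsection*{Proof of Theorem \ref{sub}}
Let $\varphi=\E\varphi_t$, and let $\Phi$ and $g$ refer to $\varphi$. Assumption 1 gives $0\le f\le1$. Let $x^*$ maximize $f$ over $\X$.

\textbf{Reduction to set functions.} We claim that $\varphi$ is monotone submodular and that there is a set $Y$ with $\1_Y\in P$ such that
\begin{equation}\label{red}
\varphi(Y)\ge f(x^*)-\tfrac2T,\qquad \E f(\mathrm{play}(w))\ge\Phi(w)-\tfrac2T\quad\text{for all }w\in P.
\end{equation}
In (M), take $Y=x^*$. The second inequality follows from the rounding guarantee, monotonicity and $1-e^{-w_i}\le w_i$.

In (D), we have $\zeta(S\cup S')=\zeta(S)\vee\zeta(S')$ and $\zeta(S\cap S')\preceq\zeta(S)\wedge\zeta(S')$, so $\varphi$ is monotone submodular. Coordinate $i$ of $(1-\frac1T)x+\frac1Tc$ is at least $\bar x_i/(nT)$, which is $T$ grid steps. Hence $x^\downarrow\succeq(1-\frac1T)^2x\succeq(1-\frac2T)x$. Monotonicity, concavity along the ray through $x$, and $f(0)\ge0$ give
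\[
f(x^\sharp)\ge f(x^\downarrow)\ge f(x)-\tfrac2T .
\]
Let $Y$ contain one element for each non-zero coordinate of $(x^*)^\downarrow$, namely its level. Then $\1_Y\in P$, and the first inequality of \eqref{red} holds. If $x$ witnesses $w\in P$, then $\zeta(R(w))$ has independent coordinates and $\E\zeta(R(w))_i\le\sum_jw_{ij}\bar x_ij/m\le x_i$. Jensen's inequality, applied one coordinate at a time, gives $\Phi(w)\le f(x)$. This proves \eqref{red}.

\textbf{The estimator.} Condition on the rounds before $t$. The sets $R_j$ are independent of $\varphi_t$, so $\E\hat g_t=g(w_t)$, and each $\hat g_{t,i}$ has $L^q$ norm at most $2$. Let $\Phi_t$ be the Poisson extension of $\varphi_t$, and let $g_t=\int_0^1e^{z-1}\nabla\Phi_t(zw_t)dz$ be the mean of $\hat g_t$ given $\varphi_t$. Lemma \ref{bessel}, applied at $zw_t$, gives $\E\sum_iw_{t,i}(\partial_i\Phi_t(zw_t))^2\le1/z$. By Minkowski's inequality,
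\[
\Big(\E\sum_iw_{t,i}g_{t,i}^2\Big)^{1/2}\le\int_0^1z^{-1/2}dz=2.
\]
Given $\varphi_t$, the estimate $\hat g_t$ averages $k$ independent terms. Their variance contributes at most $\frac4k\|w_t\|_1\le4$. Therefore
\begin{equation}\label{var}
\E\sum_iw_{t,i}\hat g_{t,i}^2\le8.
\end{equation}

\textbf{Mirror ascent.} The set $P$ contains a positive vector, so all iterates are positive. Put $y=\1_Y$ and $b_i=\min\{\eta\hat g_{t,i},1\}$. The Pythagorean inequality for $\Pi$, and $e^b\le1+b+b^2$ for $b\le1$, give
\begin{align*}
D(y,w_{t+1})-D(y,w_t)&\le-\langle y,b\rangle+\sum_iw_{t,i}(e^{b_i}-1)\\
&\le\eta\langle\hat g_t,w_t-y\rangle+\eta^2\sum_iw_{t,i}\hat g_{t,i}^2+\sum_{i\in Y}(\eta\hat g_{t,i}-1)_+ .
\end{align*}
For $q=\infty$ the last sum vanishes, since $\eta\le\frac12$. For $q<\infty$, we have $(s-1)_+\le|s|^q$, so its expectation is at most $k(2\eta)^q\le k\Lambda/T$. Also $D(y,w_1)\le D(y,\frac kN\1_V)\le k\Lambda$. Sum over $t$ and use Lemma \ref{field} and \eqref{var}:
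\[
\sum_{t=1}^T\Big(\big(1-\tfrac1e\big)\varphi(Y)-\E\Phi(w_t)\Big)\le\frac{2k\Lambda}\eta+8\eta T\le3\sqrt{8k\Lambda T}+4k\Lambda(T/\Lambda)^{1/q}.
\]
Since $\E f_t(x_t)=\E f(x_t)$, inequality \eqref{red} yields the stated bound. For $q=\infty$, the term $k\Lambda$ is at most $\sqrt{k\Lambda T}$ if $T\ge k\Lambda$, and otherwise $R_T\le T\le\sqrt{k\Lambda T}$. \qed

\subsection*{Proof of Theorem \ref{conc}}
We first show that the smoothed gradient and Hessian give a quadratic lower model that is valid far outside the region being sampled. This plays the role of the surrogate loss inequality of \cite{lg}.

\begin{lemma}\label{model}
Let $h:\R^n\to\R$ be convex and $1$-Lipschitz. Let $\psi(x)=\E h(x+Z)$, $\bar a=\nabla\psi(0)$ and $\bar B=\nabla^2\psi(0)$. Suppose that $L\ge1$, $\rho\ge\max\{n,2\}$, $\tau=1/(\rho\sqrt L)$ and $\|v\|\le\rho$. Then
\[
h(0)-h(-v)\le\langle\bar a,v\rangle-\frac\tau{10}v^\top\bar Bv+5\tr\bar B+6\rho e^{-L}.
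\]
\end{lemma}
\begin{proof}
We have $\nabla^2\psi(x)=\E[\nabla h(x+Z)Z^\top]$, and hence $0\preceq\nabla^2\psi\preceq I$. Fix a unit vector $\nu$ and put $\omega(x)=\nu^\top\nabla^2\psi(x)\nu\in[0,1]$. This is the Gaussian convolution of the non-negative measure $\partial_\nu^2h$. Thus $s\mapsto\omega(x+su)e^{s^2\|u\|^2/2}$ is a mixture of exponentials in $s$. For $\|u\|\le1/\sqrt L$, H\"older's inequality between $s=0$ and $s=L$ gives
\[
\omega(x+u)\le\omega(x)^{1-1/L}\,\omega(x+Lu)^{1/L}\,e^{L\|u\|^2/2}\le e^{1/2}\omega(x)^{1-1/L}\le5(\omega(x)+e^{-L}).
\]
For the last step, consider the cases $\omega(x)\ge e^{-L}$ and $\omega(x)<e^{-L}$. We conclude that
\begin{equation}\label{stab}
\nabla^2\psi(x')\preceq5\big(\nabla^2\psi(x)+e^{-L}I\big)\qquad\text{whenever }\|x'-x\|\le1/\sqrt L.
\end{equation}
Now let $x=-\tau v$. Take the subgradient inequality for $h$ at $x+Z$, evaluate it at $-v$, and average over $Z$:
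\[
h(-v)\ge\psi(x)-(1-\tau)\langle\nabla\psi(x),v\rangle-\tr\nabla^2\psi(x).
\]
By convexity, $\psi(x)\ge\psi(0)-\tau\langle\bar a,v\rangle\ge h(0)-\tau\langle\bar a,v\rangle$. By \eqref{stab}, $\tr\nabla^2\psi(x)\le5\tr\bar B+5ne^{-L}$ and
\[
\langle\nabla\psi(x),v\rangle=\langle\bar a,v\rangle-\int_0^\tau v^\top\nabla^2\psi(-sv)v\,ds\le\langle\bar a,v\rangle-\frac\tau5v^\top\bar Bv+\tau\rho^2e^{-L}.
\]
Combine these bounds, using $\tau\le\frac12$, $\tau\rho\le1$ and $n\le\rho$.
\end{proof}

\textbf{A good event.} Consider one run of Algorithm \ref{alg2}. Let $y$ minimize $\ell$ over $\K$, and put $v_t=A_t^{-1}(\mu_t-y)$ and $\delta_t=\ell(\mu_t)-\ell(y)\ge0$. Let $\bar a_t$ and $\bar B_t\succeq0$ be the means of $a_t$ and $B_t$ given the past. Call round $t$ \emph{regular} if the run reaches it and if $\|v_s\|\le\rho$ and $\tr\Sigma_s\le1$ for all $s\le t$. This is determined before $\ell_t$ is drawn. Round $1$ is regular, with $\|v_1\|\le\rho/2$ and $\tr\Sigma_1\le1/e$.

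Write $E_t=\gamma(B_t-\bar B_t)$. Consider the four martingales whose increments vanish in irregular rounds and in regular rounds equal
\[
\frac{-2\eta\langle v_t,a_t-\bar a_t\rangle+v_t^\top E_tv_t}{\rho^2},\qquad
\frac{\tr E_t}{\sqrt n},\qquad
\frac{\tr(\Sigma_tE_t)}{\tr\Sigma_t},\qquad
\frac{\tr(\Sigma_t^{-1}E_t)}{\tr\Sigma_t^{-1}+m^2}.
\]
We have $\eta/\rho=\kappa/\sqrt m$ and $\gamma\le\kappa/\sqrt m$. By Lemma \ref{hermite} and the Cauchy--Schwarz inequality, each increment has second moment $\O(\kappa^2/m)$. Kolmogorov's maximal inequality and Markov's inequality give an absolute constant $C_0$, independent of $\kappa$, such that the following event has probability at least $\frac12$: all four martingales stay in $[-C_0\kappa,C_0\kappa]$, and
\begin{equation}\label{quad}
\sum_{t\text{ regular}}\big(\|a_t\|^2+\|B_t\|_F^2\big)\le C_0m .
\end{equation}
We work on this event and take $\kappa$ small in terms of $C_0$. By \eqref{quad}, the sum of $\gamma^2\|B_t\|_F^2$ over regular rounds is at most $C_0\kappa^2\le\frac14$, so the run does not stop in a regular round. We now assume that round $t$ is regular and prove the two conditions for round $t+1$. Below, $s$ ranges over $1,\dots,t$.

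\textbf{The covariance stays small.} Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$,
\[
\ln\tr\Sigma_{s+1}-\ln\tr\Sigma_s\le-\gamma\frac{\tr(\Sigma_sB_s)}{\tr\Sigma_s}+2\gamma^2\|B_s\|_F^2 .
\]
Sum over $s$, and use $\bar B_s\succeq0$ and the third martingale. This gives $\tr\Sigma_{t+1}\le e^{\O(\kappa)}\tr\Sigma_1\le1$.

\textbf{The total curvature is bounded.} Gaussian integration by parts and the Lipschitz property give
\[
\tr(\Sigma_s^{-1}\bar B_s)=\E\langle\nabla\ell(\mu_s+A_sZ),A_s^{-1}Z\rangle\le\sqrt{\tr\Sigma_s^{-1}}\le\frac{\tr\Sigma_s^{-1}+m^2}{2m}.
\]
Also $\tr\Sigma_{s+1}^{-1}=\tr\Sigma_s^{-1}+\gamma\tr(\Sigma_s^{-1}B_s)$. Thus, in round $s$, the quantity $\ln(\tr\Sigma_s^{-1}+m^2)$ grows by at most $\frac\gamma{2m}$ plus the increment of the fourth martingale. Its total growth is $\O(\kappa)\le1$. Since $\tr\Sigma_1^{-1}\ge1$, we get $\tr\Sigma_{t+1}^{-1}\le2em^2\tr\Sigma_1^{-1}$. As $\Sigma_1$ is a multiple of the identity, the AM--GM inequality yields
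\[
\sum_s\ln\det(I+\gamma B_s)=\ln\det(\Sigma_1\Sigma_{t+1}^{-1})\le n\ln(2em^2)\le2nL .
\]
Use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with the second martingale:
\begin{equation}\label{curv}
\gamma\sum_s\tr\bar B_s\le2nL+C_0\kappa^2+C_0\kappa\sqrt n\le5nL .
\end{equation}

\textbf{The optimum stays within range.} The projection does not increase the distance to $y$ in the norm that defines it. Therefore
\begin{align*}
\|v_{s+1}\|^2&\le(v_s-\eta a_s)^\top(I+\gamma B_s)(v_s-\eta a_s)\\
&\le\|v_s\|^2-2\eta\langle v_s,a_s\rangle+\gamma v_s^\top B_sv_s+3\eta^2\|a_s\|^2+\gamma^2\rho^2\|B_s\|_F^2 .
\end{align*}
Apply Lemma \ref{model} to $h(x)=\ell(\mu_s+A_sx)$, which is $1$-Lipschitz and has $h(0)-h(-v_s)=\delta_s$. Since $\gamma=\eta\tau/5$ and $e^{-L}\le1/m$,
\[
-2\eta\langle v_s,\bar a_s\rangle+\gamma v_s^\top\bar B_sv_s\le-2\eta\delta_s+10\eta\tr\bar B_s+12\eta\rho/m .
\]
Sum over $s$, and use the first martingale, \eqref{quad} and \eqref{curv}:
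\begin{equation}\label{pot}
\|v_{t+1}\|^2+2\eta\sum_s\delta_s\le\frac{\rho^2}4+\frac{50\,\eta nL}{\gamma}+\O(\kappa)\rho^2\le\rho^2 .
\end{equation}
Here we used $50\eta nL/\gamma=250\,nL^{3/2}\rho=\rho^2/4$. In particular $\|v_{t+1}\|\le\rho$, which completes the induction. Taking $t=m$ in \eqref{pot} and using convexity, the output has error at most $\rho^2/(2\eta m)=\rho/(2\kappa\sqrt m)$. This proves the first claim.

\textbf{The bound $n\sqrt T\ln^2T$.} Let $J=\lceil\log_2T\rceil$. After each round $t\in\{1,2,4,\dots\}$, we choose one action and play it in rounds $t+1,\dots,2t$. If $t<2J$, and in the first round, any action will do, since its error is at most $2$. Otherwise, run Algorithm \ref{alg2} independently on $J$ disjoint batches of $\lfloor t/(2J)\rfloor$ functions. Among the $J$ outputs, choose the one with the best empirical mean on $t/2$ other functions. All runs fail with probability at most $1/T$. The largest of the $J$ estimation errors has expectation at most $\sqrt{2J/t}$, because its square is at most the sum of the squares. In either case, the chosen action has expected error $\O(n\ln^2T/\sqrt t)$. Summing over the epochs gives the bound.

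\textbf{The bound $n^{1/4}T^{3/4}$.} Every algorithm has $R_T\le2T$, so assume $T\ge n$. Put $\sigma=(nT)^{-1/4}$ and $\Sigma=\sigma^2I$, so that $\tr\Sigma\le1$. The convex function $\ell^\sigma(x)=\E\ell(x+\sigma Z)$ lies between $\ell$ and $\ell+\sigma\sqrt n$. The vector $a/\sigma$ is an unbiased estimate of its gradient, with second moment at most $5/\sigma^2$ by Lemma \ref{hermite}. Projected stochastic gradient descent \cite{zinkevich} therefore gives $R_T\le2\sqrt{5T}/\sigma+T\sigma\sqrt n=\O(n^{1/4}T^{3/4})$. We run whichever of the two algorithms has the smaller bound. \qed

\subsection*{Proof of Theorem \ref{ro}}
Given everything that happened before round $t$, each of the $T$ functions is passed to the algorithm in round $t$ with probability exactly $1/T$. The algorithm thus sees i.i.d.\ draws from $\D$, and $\alpha T\max f-\E\sum_tf(x_t)\le R$.

Let $e_1,\dots,e_T$ be the functions of the adversary minus $f$, so that $\sum_je_j=0$. Fix $t$ and let $m=T-t+1$. Let $I_j$ indicate that function $j$ has not appeared before round $t$, and set
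\[
W(x)=\sum_je_j(x)I_j=\sum_je_j(x)\big(I_j-\tfrac mT\big).
\]
Given the past, $f_t$ is uniform among the $m$ remaining functions. Hence
\[
\E[f(x_t)-f_t(x_t)]=-\frac1m\E W(x_t)\le\frac1m\E\max_x(-W(x)),
\]
where the maximum is over at most $e^d$ actions.

If $|f_t|\le1$, Hoeffding's bound for sampling without replacement \cite{hoeffding} gives $\E e^{sW(x)}\le e^{s^2m/2}$ for all real $s$. The expected maximum is then at most $\sqrt{2md}$, and $\sum_{m\le T}\sqrt{2d/m}\le3\sqrt{dT}$.

If only the variance is bounded, then $\sum_je_j(x)^2\le T$. The indicators $I_j$ are negatively associated \cite{na}. So the expectation of a product of non-negative functions of distinct $I_j$, all monotone in the same direction, is at most the product of the expectations. Split the centered sum as $W=W_++W_-$ according to the sign of $e_j(x)$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
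\E e^{sW}\le\big(\E e^{2sW_+}\,\E e^{2sW_-}\big)^{1/2}\le\exp\Big(\frac{s^2}4\sum_je_j(x)^2\Big)\le e^{s^2T/4}.
\]
The expected maximum is at most $\sqrt{dT}$, and $\sum_{m\le T}\frac1m\le1+\ln T$. \qed

\subsection*{Proof of Theorem \ref{stat}}
Take disjoint blocks $V_1,\dots,V_k$ of size $b=\lfloor n/k\rfloor$, so that $\ln b\ge4$. Elements outside the blocks have no effect. Choose $y_j\in V_j$ uniformly and independently, and let $Y=\{y_1,\dots,y_k\}$. Put $\eps=\frac12\min\{1,\sqrt{k\ln b/T}\}$.

To draw a function, choose $j\in[k]$ uniformly, and draw independent signs $\xi_i\in\{\pm1\}$ for $i\in V_j$ with means $\eps\1[i=y_j]$. Writing $s_j=|S\cap V_j|$, let
\[
f_t(S)=\frac14\Big(\eps\,(1-0.9^{s_j})+0.9^{s_j}\sum_{i\in S\cap V_j}\xi_i\Big).
\]
Since $s\,0.9^s\le3.5$ for all $s\ge0$, we have $|f_t|\le1$. The mean is
\[
f(S)=\frac\eps{4k}\sum_{j=1}^k\big(1-0.9^{s_j}\1[y_j\notin S]\big).
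\]
Each summand has the form $1-\prod_{i\in S}\pi_i$ with $\pi_i\in[0,1]$, so $f$ is non-negative, monotone and submodular. Moreover $f(Y)=\eps/4$, and $f(S)\le\frac\eps4(0.1+|S\cap Y|/k)$ whenever $|S|\le k$.

Reveal the block and the signs of every sample to the algorithm. Let $\P_0$ be the law of $Y$, the samples and the coins when all signs are unbiased. The true law has Kullback--Leibler divergence at most $T\eps^2$ from $\P_0$. Under $\P_0$, the action $S_t$ is independent of $Y$, and so
\[
\E_0\,b^{|S_t\cap Y|}\le\E_0\prod_j(1+|S_t\cap V_j|)\le e^k .
\]
The Donsker--Varadhan inequality gives $\E|S_t\cap Y|\le(T\eps^2+k)/\ln b\le k/2$. Hence $\E f(S_t)\le0.6\cdot\frac\eps4$ in every round, and $R_T\ge0.03\cdot\frac\eps4T$ for some $Y$.

For (D), take $k=\lfloor n/55\rfloor$ and $\K=\{x\in[0,1]^n:\|x\|_1\le k\}$, and replace each $f_t$ by its multilinear extension. The extensions are bounded by $1$, and their mean is monotone DR-submodular. Rounding the actions as in Section \ref{s2} turns any algorithm for this instance into one for the cardinality constraint with no larger regret. \qed

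\subsection*{Proof of Proposition \ref{mom}}
In each setting, we have described a fixed set of at most $e^d$ actions that contains a point within $2/T$ of the optimal value. Let $J=2\lceil d\rceil+1$. In round $t>2J$, form $J$ disjoint batches of $m=\lfloor(t-1)/J\rfloor$ past functions. Estimate the value of each action by the median of its batch means, and play the action with the largest estimate. By Chebyshev's inequality, a batch mean errs by more than $s/\sqrt m$ with probability at most $s^{-2}$. For $s\ge4$, some median therefore errs by that much with probability at most $e^d2^Js^{-J}\le(4/s)^J$. Integrating over $s$, the expected largest error is $\O(1/\sqrt m)=\O(\sqrt{d/t})$. The first $2J$ rounds cost $\O(\min\{d,T\})$, so the regret is $\O(\sqrt{dT})$. Theorem \ref{ro} gives the bound in random order. \qed

\subsection*{Proof of Theorem \ref{gap}}
In both parts, we verify Assumption 1 and the conditions of Lemma \ref{rare}.

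\textbf{(i) A hidden set.} Let $r=\lceil\max\{370,\ln(50(Q+T))\}\rceil=\O(\lambda)$. For $C$ large enough, $k\ge50r$. Let $\eps=\frac12\min\{1,kT^{1/q-1}/r\}$, and let $Y$ be a uniformly random $k$-subset of $[n]$. Define
\begin{align*}
u_Y(S)&=\tfrac\eps k\min\big\{k,\ \tfrac{|S|}{50}+|S\cap Y|\big\},\\
\tilde u_Y(S)&=\tfrac\eps k\min\big\{k,\ \tfrac{|S|}{50}+(|S\cap Y|-r)_+\big\},\\
u_\circ(S)&=\tfrac\eps k\min\big\{k,\ \tfrac{|S|}{50}\big\}.
\end{align*}
The function $u_Y$ is a truncated non-negative additive function, so it is monotone submodular. Condition (a) holds with $\Delta=\eps r/k$, and (c) is immediate. For (b), note that $\tilde u_Y(S)\ne u_\circ(S)$ requires both $|S|<50k$ and $|S\cap Y|>r$. For a fixed $S$ with $|S|<50k$, the assumption $n\ge k^2$ gives
\[
\P(|S\cap Y|\ge r)\le\binom{|S|}r\Big(\frac kn\Big)^r\le\Big(\frac{50e}r\Big)^r\le e^{-r}\le\frac1{50(Q+T)} .
\]
Finally, the $L^q$ norm of $f_t(S)$ is at most $\eps+T^{1-1/q}\Delta\le1$. Lemma \ref{rare} gives $R_T\ge\frac1{30}\min\{T,kT^{1/q}/r\}$.

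\textbf{(ii) A hidden direction.} Let $\theta$ be uniform on the unit sphere, and let $b=\sqrt{2\ln(100(Q+T))/n}$. Then $b^2=\Theta(\lambda/n)$, and $b\le\frac1{200}$ for $C$ large enough. Call $x$ \emph{typical} if $|\langle\theta,x\rangle|\le b\|x\|$. By the standard bound on spherical caps, a fixed $x$ fails to be typical with probability at most $2e^{-nb^2/2}=\frac1{50(Q+T)}$. The function
\[
h_\theta(x)=\max\{\langle w,x\rangle:\ \|w\|\le1,\ \langle w,\theta\rangle\le b\}
\]
is convex and $1$-Lipschitz. It equals $\|x\|$ at every typical point, while $h_\theta(\theta)=b$. For parameters $r\in[b,1]$ and $s\in(0,1]$, define
\[
u_\theta(x)=s\min\{r\langle\theta,x\rangle,\ 2r-h_\theta(x)\},\qquad u_\circ(x)=s\min\{0,\ 2r-\|x\|\}.
\]
Let $\tilde u_\theta$ equal $u_\circ$ at typical points and $u_\theta$ elsewhere, so that (b) holds. The function $u_\theta$ is concave and $1$-Lipschitz. On the unit ball it is at most $\eps=sr$, with equality at $\theta$. Since $u_\circ\le0$, condition (c) follows.

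To check (a), let $x$ be typical. If $\|x\|\ge4r$, then $2r-\|x\|\le-\|x\|/2\le\min\{0,r\langle\theta,x\rangle\}$, and so $u_\theta(x)=u_\circ(x)$. If $\|x\|<4r$, then $|u_\theta(x)-u_\circ(x)|\le sr|\langle\theta,x\rangle|\le4sr^2b$. Thus (a) holds with $\Delta=4sr^2b\le\eps/50$.

The variance of $f_t(x)$ is at most $T\Delta^2$. Assumption 1 therefore holds if $sr^2\le r_0^2$, where $r_0=(4b\sqrt T)^{-1/2}$. If $r_0\ge b$, take $r=\min\{1,r_0\}$ and $s=1$. Otherwise, take $r=b$ and $s=r_0^2/b^2$. In both cases $\eps=\min\{1,r_0,r_0^2/b\}$, and Lemma \ref{rare} gives
\[
R_T\ge\frac1{15}\min\Big\{T,\ \frac{T^{3/4}}{2\sqrt b},\ \frac{\sqrt T}{4b^2}\Big\}.
\]
Substituting $b^2=\Theta(\lambda/n)$ completes the proof. \qed

\end{document}
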